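# Preference-Free and Minimax Pool Sizes for Test-Time Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A serving system can generate a pool of responses once and reweight it for preferences that arrive later. The PoolAlign theorem shows that $O(\Gamma\epsilon^{-2}\log(NK/\delta))$ responses match $K$ criteria to accuracy $\epsilon$. Here $\Gamma$ bounds the second moment of the importance weights, and $N$ is the size of an $\epsilon$-scale net of preferences. We show that the dependence on the preference family can be removed entirely. If the weights are calibrated to the target's criteria means, then $O(\Gamma\epsilon^{-2}[\log K\cdot\log(\Gamma/\epsilon)+\log(1/\delta)])$ responses serve *every* target with second moment at most $\Gamma$. This size is optimal up to a constant once $K\gtrsim\log^2(\Gamma/\epsilon)$, even if the proposal may be chosen freely. We also determine the minimax pool size when the weights must be computed from the pool alone, as in PoolAlign. A clipping rule that does not know $\Gamma$ attains it, and saves a factor $\log(1/\epsilon)$ on the dimension term. The lower bounds answer two questions left open with PoolAlign, on proposal design and on value estimation.

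## 1 Introduction

Generating responses from a language model is expensive, while reweighting stored responses is cheap. Anonymous (2027) turned this observation into the *post-generation preference revelation* problem. A pool of $M$ responses is drawn for each of $n$ prompts. A preference is then revealed, possibly by someone who has seen the pool. The system must return a distribution on the pool that agrees with the optimal KL-regularized policy on $K$ bounded criteria.

For a $d$-dimensional Lipschitz preference family whose scores have radius $\lambda$ in units of the temperature, their algorithm PoolAlign succeeds with

$$M=O\Big(\frac{\Gamma}{\epsilon^2}\Big[d\log\Big(1+\frac\lambda\epsilon\Big)+\log\frac{2nK}{\delta}\Big]\Big),\tag{1}$$

provided a coverage bound $\Gamma$ is known. The guarantee deteriorates for rich preference families, and it says nothing if users may bring arbitrary reward models. The accompanying lower bound uses equally many preferences and criteria, so it does not show that preferences carry a cost of their own.

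We find that two different costs are combined in (1). The pool must *contain* a good serving policy, and the system must *identify* that policy. The first cost is bounded independently of the preference family. The second is not. Our contributions are the following.

- **A preference-free guarantee** (Theorem 1). Given the target's criteria means, a convex program serves all targets of coverage $\Gamma$ from one pool. The preferences need no compactness, continuity or entropy condition.
- **A sharper guarantee with PoolAlign's information** (Theorem 3). Clipping the largest few weights replaces $\log(1+\lambda/\epsilon)$ by $\log(1+\lambda)$. It adapts to the unknown coverage of each request, and it allows infinite criteria classes and infinite second moments.
- **Matching lower bounds for both** (Theorems 5 and 6). The first holds for every proposal. The second also covers value estimation.

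The table lists pool sizes in units of $\Gamma/\epsilon^2$, omitting the common additive term $\log(2n/\delta)$.

| Method | Side information | Pool size |
|---|---|---|
| PoolAlign | a valid $\Gamma$ | $d\log(1+\lambda/\epsilon)+\log K$ |
| ClipAlign (Corollary 4) | none | $d\log(1+\lambda)+\log K$ |
| BalanceAlign (Corollary 2) | target criteria means | $\log(2K)\log(e\Gamma/\epsilon)$, for any family |

The proofs are in the appendices.

## 2 Related Work

**Importance sampling and robust means.** Truncating importance weights is classical (Ionides, 2008; Orenstein, 2022). Setting the number of clipped points by the confidence level follows the trimmed mean (Lugosi & Mendelson, 2021). Block & Shetty (2026) characterize partition function estimation for one target, without assuming a second moment. Minsker (2018), Oliveira & Resende (2023) and Bartl & Mendelson (2025) estimate heavy-tailed means uniformly over a class. Their estimators return a separate number for each function, whereas a serving policy must be one probability vector that is accurate for all criteria.

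**Balancing weights and random convex hulls.** Our convex program is a form of approximate balancing (Zubizarreta, 2015; Athey et al., 2018), which those works study for a fixed target population. Hayakawa et al. (2021) study exact containment in a random convex hull, with sample sizes linear in the dimension. Our contribution is the sharp sample size for approximate balance toward all targets at once. The proof uses the dual description of a $\chi^2$ ball familiar from robust optimization (Duchi & Namkoong, 2021).

**Optimistic rates and entropic descent.** Duality reduces our problem to a uniform inequality for a squared hinge loss. The general bound of Srebro et al. (2010) gives such an inequality with a factor $\log^3M$, while the sharp pool size requires a single logarithm. We obtain it with the entropic descent method of Burstein, Iosevich & Krause (2026), developed for restricted isometries. Keeping one entropy potential across all scales, and counting correction records on a double sample, are their ideas. Theorem 5 combines a random function class with a coupon-collector argument, as do the boosting lower bounds of Grønlund et al. (2019).

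## 3 Problem Formulation

### 3.1 Targets and shared pools

We keep the model of Anonymous (2027). Fix prompts $x_1,\dots,x_n$, a reference policy $\pi_0$, a temperature $\beta>0$ and scores $\{s_\theta\}_{\theta\in\Theta}$. Each prompt has a proposal $q_j$ whose support contains that of $\pi_0(\cdot\mid x_j)$. Writing $Pf$ for the mean of $f$ under $P$, set

$$A_{j,\theta}(y)=\frac{\pi_0(y\mid x_j)}{q_j(y)}e^{s_\theta(x_j,y)/\beta},\qquad Z_{j,\theta}=q_jA_{j,\theta}\in(0,\infty),\qquad U_{j,\theta}=\frac{A_{j,\theta}}{Z_{j,\theta}}.$$

The target $\pi^\star_{j,\theta}$ has density $U_{j,\theta}$ with respect to $q_j$, and its value is $\psi_{j,\theta}=\beta\log Z_{j,\theta}$.

The candidates $Y_{j,1},\dots,Y_{j,M}\sim q_j$ are all independent. For each $\theta$, an algorithm outputs policies $\widehat\pi_{j,\theta}$ supported on them, and possibly estimates $\widehat\psi_{j,\theta}$. Given a countable class $\mathcal F$ of $[-1,1]$-valued criteria, with the prompt argument suppressed, let

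$$e_{j,\theta}=\sup_{f\in\mathcal F}|\widehat\pi_{j,\theta}f-\pi^\star_{j,\theta}f|,\qquad \mathrm{Err}_{\mathcal F}=\sup_{j,\theta}e_{j,\theta},\qquad \mathrm{Err}_\psi=\sup_{j,\theta}|\widehat\psi_{j,\theta}-\psi_{j,\theta}|.$$

Throughout, $\delta\in(0,1)$, and $c,C,C_0,C_1$ are positive universal constants.

### 3.2 Coverage

Let $\Gamma_{j,\theta}=q_jU_{j,\theta}^2$ and $\Gamma_2=\sup_{j,\theta}\Gamma_{j,\theta}$. Our upper bounds use a finer quantity, the Peetre $K$-functional between $L_1$ and $L_2$:

$$\omega_{j,\theta}(r)=\inf\Big\{q_jU'+\sqrt{r\,q_j(U'')^2}\;:\;U_{j,\theta}=U'+U'',\ U',U''\ge0\Big\}.$$

It satisfies

$$\min\{1,\sqrt r\}\le\omega_{j,\theta}(r)\le\sqrt{r\,\Gamma_{j,\theta}}.\tag{2}$$

If only $q_jU_{j,\theta}^p\le G$ for some $p\in(1,2]$, splitting at height $(G/r)^{1/p}$ gives $\omega_{j,\theta}(r)\le2G^{1/p}r^{1-1/p}$.

### 3.3 Two levels of information

An **instance-aware** algorithm may depend on the whole instance. The protocol of Anonymous (2027, Section 3.2) permits such algorithms, and their lower bound applies to them. Values and target means are then determined before sampling, so only the support constraint matters.

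A **pool-only** algorithm knows the scores, the criteria and the problem parameters. It learns about $\pi_0$ and $q_j$ only through the candidates and their likelihoods. PoolAlign is of this kind.

## 4 BalanceAlign and ClipAlign

### 4.1 Policy construction by balancing

BalanceAlign takes a finite $\mathcal F$, a budget $B\ge1$, and numbers $(\mu_f)_{f\in\mathcal F}$ approximating the means $\pi^\star_{j,\theta}f$. Let $\mathcal W_B$ be the set of probability vectors $W\in\mathbb R^M$ with $M\|W\|_2^2\le B$. The algorithm serves $\sum_iW_i\delta_{Y_{j,i}}$, where

$$W\in\arg\min_{W\in\mathcal W_B}\ \max_{f\in\mathcal F}\Big|\sum_iW_if(Y_{j,i})-\mu_f\Big|.\tag{3}$$

The effective sample size $\|W\|_2^{-2}$ is at least $M/B$. For $B=M$ the norm constraint is void and (3) is a linear program.

### 4.2 Policy and value estimation by clipping

ClipAlign takes an integer $1\le k<M$. Let $\widehat a$ be the $(k+1)$-th largest of the weights $A_{j,\theta}(Y_{j,i})$, and let $\bar A_i=\min\{A_{j,\theta}(Y_{j,i}),\widehat a\}$. It returns

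$$\widehat\pi_{j,\theta}=\frac{\sum_i\bar A_i\delta_{Y_{j,i}}}{\sum_i\bar A_i},\qquad\widehat\psi_{j,\theta}=\beta\log\Big(\frac1M\sum_i\bar A_i\Big).$$

If all $\bar A_i$ vanish, it returns the uniform policy and $-\infty$. The clipped baseline in the PoolAlign experiments clips a fixed fraction of the weights. Here the fraction $k/M$ tends to zero.

## 5 Theoretical Guarantees

### 5.1 Preference-free guarantee and sample complexity

**Theorem 1 (Uniform error bound of BalanceAlign).** *Let $\Theta$ be arbitrary, $|\mathcal F|=K$, $\Lambda=\log(2K)$, and*

$$\tau=\frac{C_1}{M}\Big[\Lambda\log\Big(e+\frac M\Lambda\Big)+\log\frac{2n}\delta\Big].$$

*There is an event of probability at least $1-\delta$, whose definition does not involve the scores, on which the following hold for all $j$, all $\theta$ and all inputs $\mu$. Write $\zeta=\max_f|\mu_f-\pi^\star_{j,\theta}f|$.*

*(a) If $B=M$, then $e_{j,\theta}\le2\omega_{j,\theta}(\tau)+2\zeta$.*

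*(b) If $B\ge384\,\Gamma_{j,\theta}$, then $e_{j,\theta}\le\sqrt{\Gamma_{j,\theta}\,\tau}+2\zeta$.*

**Corollary 2 (Preference-free pool size).** *Let $\Gamma_2\le\Gamma$ and $\epsilon\in(0,1]$. BalanceAlign with $B=M$ and $\zeta\le\epsilon/4$ achieves $\mathrm{Err}_{\mathcal F}\le\epsilon$ with probability at least $1-\delta$ whenever*

$$M\ge\frac{C\Gamma}{\epsilon^2}\Big[\log(2K)\log\frac{e\Gamma}\epsilon+\log\frac{2n}\delta\Big].$$

One may take $\Theta$ to be the set of all score functions with coverage at most $\Gamma$. By part (b), the policies can also be given effective sample size of order $M/\Gamma$.

**Remark (the target means).** An instance-aware algorithm has $\zeta=0$, although computing the means for a language model may be expensive. They can instead be estimated by running ClipAlign on a pilot sample. The serving pool is then still preference-free, but the pilot is not. Theorem 6 shows that some side information is indispensable.

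### 5.2 Pool-only guarantee and sample complexity

Let $N_{\mathcal F}(u)$ be the largest $u$-covering number of $\mathcal F$ in $L_2(Q)$ over finitely supported probability measures $Q$, and let

$$D_{\mathcal F}=\Big(\int_0^1\sqrt{\log N_{\mathcal F}(u)}\,du\Big)^2.$$

This is at most $\log|\mathcal F|$, and at most $Cv$ for a class of pseudo-dimension $v\ge1$. Define $D_\Theta$ by any of the following cases that applies.

1. **Finite family.** $D_\Theta=\log|\Theta|$.
2. **Lipschitz family.** If $|s_\theta-s_{\theta'}|\le L_sd_\Theta(\theta,\theta')$ on the supports of the proposals, and $N_\rho$ is the $\rho$-covering number of $\Theta$, then $D_\Theta=\big(\int_0^1\sqrt{\log N_{\beta u/L_s}}\,du\big)^2$.
3. **Linear family.** If $s_\theta=\langle\theta,\xi(x,y)\rangle$ with $\Theta\subseteq\mathbb R^d$ and $1\le d\le M$, then $D_\Theta=d\log(eM/d)$. Neither $\Theta$ nor $\xi$ need be bounded.

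**Theorem 3 (Uniform error bound of ClipAlign).** *Suppose $C_0[D_\Theta+D_{\mathcal F}+\log(2n/\delta)]\le k<M$. With probability at least $1-\delta$, for all $j$ and $\theta$,*

$$e_{j,\theta}\le36\,\omega_{j,\theta}(k/M)\le36\sqrt{\Gamma_{j,\theta}\,k/M}.$$

*On the same event, $|\widehat\psi_{j,\theta}-\psi_{j,\theta}|\le36\beta\,\omega_{j,\theta}(k/M)$ whenever $\omega_{j,\theta}(k/M)\le1/36$.*

The PoolAlign theorem assumes a Lipschitz family with

$$\log N_\rho\le d\log(1+R_\Theta/\rho)\quad\text{for all }\rho>0.\tag{4}$$

Put $\lambda=R_\Theta L_s/\beta$.

**Corollary 4 (Pool-only pool size).** *Consider a Lipschitz family satisfying (4), with $|\mathcal F|\le K$ and $\Gamma_2\le\Gamma$. Let $\epsilon_F\in(0,1]$ and $\epsilon_\psi\in(0,2\beta]$. Use one clipping count for the policy and another for the value. These can be chosen without knowing $\Gamma,\epsilon_F,\epsilon_\psi$ so that $\mathrm{Err}_{\mathcal F}\le\epsilon_F$ and $\mathrm{Err}_\psi\le\epsilon_\psi$ with probability at least $1-\delta$ whenever $M\ge C\max\{M_F,M_\psi\}$, where*

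$$M_F=\frac{\Gamma}{\epsilon_F^2}\Big[d\log(1+\lambda)+\log\frac{2nK}\delta\Big],\qquad M_\psi=\frac{\beta^2\Gamma}{\epsilon_\psi^2}\Big[d\log(1+\lambda)+\log\frac{2n}\delta\Big].$$

**Remark (comparison with PoolAlign).** Corollary 4 improves (1) under the same assumptions and with less input. For larger families the gain is polynomial. If $\log N_\rho\asymp\rho^{-a}$ with $0<a<2$, PoolAlign's net bound requires $M\asymp\epsilon^{-2-a}$, whereas Theorem 3 requires $M\asymp\epsilon^{-2}$. In addition, each request's error depends only on its own coverage.

### 5.3 Pool size lower bounds

**Theorem 5 (Instance-aware algorithms, arbitrary proposals).** *Let $\Gamma\ge4$, $0<\epsilon\le1/64$, $\delta\le1/4$, $K\ge C\log^2(\Gamma/\epsilon)$ and $N\ge\Gamma/\epsilon^2$. There is an instance with $|\Theta|\le N$ and $|\mathcal F|\le K$ in which the proposal $\pi_0$ has $\Gamma_2\le\Gamma$, and for which the following holds. For every choice of proposals, any algorithm achieving $\mathrm{Err}_{\mathcal F}\le\epsilon$ with probability at least $1-\delta$ needs*

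$$M\ge\frac{c\Gamma}{\epsilon^2}\Big[\min\Big\{\log N,\ \log K\log\frac\Gamma\epsilon\Big\}+\log\frac n\delta\Big].\tag{5}$$

For large $N$ this matches Corollary 2. If also $N\ge K$, then Corollary 2 and the finite case of Theorem 3 together match (5) throughout its range. Thus the cost of additional preferences grows as $\log N$ until it reaches $\log K\log(\Gamma/\epsilon)$, and then stops growing.

**Theorem 6 (Pool-only algorithms).** *Let $\Gamma\ge4$, $\delta\le1/32$ and $0<\epsilon_F,\epsilon_\psi/\beta\le1/500$. Fix $n,K,d,R_\Theta,L_s,\beta$, and consider all instances satisfying the assumptions of Corollary 4. A pool-only algorithm that achieves $\mathrm{Err}_{\mathcal F}\le\epsilon_F$ with probability at least $1-\delta$ on each of them needs $M\ge cM_F$. One that achieves $\mathrm{Err}_\psi\le\epsilon_\psi$ with that probability needs $M\ge cM_\psi$.*

## 6 Conclusion

A pool whose size depends only on coverage, accuracy, confidence and the number of criteria contains a good serving policy for every covered preference. The complexity of the preference family matters beyond that size only when the policy must be identified from the pool itself. We determined both pool sizes up to universal constants in the stated parameter ranges. We have not optimized the constants or evaluated the algorithms empirically.

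## A Proof of the Preference-Free Guarantee

In Appendices A and B we fix a prompt, drop $j$, and write $\widehat q$ for the empirical distribution of its pool. Each event is established with failure probability $\delta/n$, and a union bound covers all prompts.

Let $\Phi$ be the list of the $2K$ functions $\pm f$ with $f\in\mathcal F$. For a probability vector $p$ on $\Phi$, write $g_p=\sum_\phi p_\phi\phi$. Let $\mathcal G$ be the set of all such functions.

### A.1 A multiscale encoding

The first lemma is a version of the entropic descent of Burstein et al. (2026). Put $\gamma_l=2^{-l}$ for $l\ge1$.

**Lemma 7.** *For any responses $z_1,\dots,z_{2M}$ there are a countable set of codes $\alpha$, functions $g^\alpha$, and weights $w(\alpha)>0$ summing to one, with the following property. Every $g\in\mathcal G$ has codes $\alpha_1,\alpha_2,\dots$ such that*

$$\max_i|g^{\alpha_l}(z_i)-g(z_i)|\le\gamma_l\quad(l\ge1),\qquad\sum_{l\ge1}\gamma_l^2\log\frac1{w(\alpha_l)}\le5\Lambda\log\Big(e+\frac M\Lambda\Big).$$

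*Proof.* Write $g=g_a$ and start from the uniform vector $p$, so that $\mathrm{KL}(a\|p)\le\Lambda$. Run stages $l=1,2,\dots$ without resetting $p$. In stage $l$, while some $(i,\sigma)\in[2M]\times\{\pm1\}$ has $\sigma(g-g_p)(z_i)>\gamma_l$, multiply each $p_\phi$ by $e^{\gamma_l\sigma\phi(z_i)}$ and renormalize. By Hoeffding's lemma, the resulting change in $\mathrm{KL}(a\|p)$ is

$$-\gamma_l\sigma g(z_i)+\log\sum_\phi p_\phi e^{\gamma_l\sigma\phi(z_i)}\le-\gamma_l\sigma(g-g_p)(z_i)+\frac{\gamma_l^2}2\le-\frac{\gamma_l^2}2.$$

Hence stage $l$ ends after a finite number $T_l$ of updates, with the required accuracy, and

$$\sum_l\gamma_l^2T_l\le2\Lambda.\tag{6}$$

A code of depth $l$ is a list of $l$ nonnegative integer vectors $\nu_1,\dots,\nu_l$ indexed by $[2M]\times\{\pm1\}$. It determines $g^\alpha=g_p$ through

$$p_\phi\propto\exp\Big(\sum_{h\le l}\gamma_h\sum_{i,\sigma}\nu_h(i,\sigma)\,\sigma\phi(z_i)\Big).$$

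Let $\alpha_l$ record how often each pair was used in each of the first $l$ stages. Then $g^{\alpha_l}$ is the iterate at the end of stage $l$.

With $\kappa=\Lambda/(\Lambda+M)$, define $w(\alpha)=2^{-l}\prod_{h\le l}(1-\kappa)^{4M}\kappa^{\|\nu_h\|_1}$. This is a mixture of products of geometric distributions, so it sums to one. Since $\log2\le\Lambda$ and $-4M\log(1-\kappa)\le4\Lambda$,

$$\log\frac1{w(\alpha_l)}\le5\Lambda l+\log\Big(1+\frac M\Lambda\Big)\sum_{h\le l}T_h.$$

Multiply by $\gamma_l^2$ and sum over $l$. Using $\sum_ll4^{-l}=4/9$, $\sum_{l\ge h}\gamma_l^2=\frac43\gamma_h^2$ and (6), the total is at most $\frac{20}9\Lambda+\frac83\Lambda\log(1+M/\Lambda)$. ∎

### A.2 A uniform inequality for upper tails

**Lemma 8.** *With probability at least $1-\delta/n$, all $g\in\mathcal G$ and $m\in[-2,1]$ satisfy*

$$q(g-m)_+^2\le384\,\widehat q(g-m)_+^2+\tau.\tag{7}$$

*Proof.* Write $\ell=(g-m)_+^2\in[0,9]$. By continuity, it suffices to treat a countable dense set of pairs $(g,m)$.

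*Symmetrization.* Let $\widehat q'$ be the empirical distribution of an independent ghost pool of size $M$. If $\ell$ violates (7), then $q\ell>\tau\ge72/M$, for $C_1$ large. Since $\mathrm{Var}_q\,\ell\le9q\ell$, Chebyshev's inequality gives $\widehat q'\ell\ge q\ell/2$ with probability at least $1/2$. It therefore suffices to prove

$$\mathbb P\big(\exists\,g,m:\ \widehat q'\ell>192\,\widehat q\ell+\tau/2\big)\le\frac\delta{2n}.\tag{8}$$

Generate the two pools by drawing $z_1,\dots,z_{2M}$ independently from $q$, and letting a fair coin decide which index of each pair $\{i,M+i\}$ joins the real pool. Let $P$ be the set of real indices. Condition on the $z_i$ and take the codes of Lemma 7, which do not depend on the coins.

*Superlevel sets.* For a fixed $I\subseteq[2M]$ of size $s$, the difference $|I\setminus P|-|I\cap P|$ is a sum of at most $s$ independent signs. Hoeffding's inequality gives $\mathbb P(|I\cap P|<s/4)\le e^{-s/8}$.

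The sets $\{i:g^\alpha(z_i)>v\}$, $v\in\mathbb R$, are nested, so each code has at most one such set of each size. Put $x_\alpha=8\log\frac{18n}{\delta w(\alpha)}$. Then

$$\sum_\alpha\sum_{s\ge x_\alpha}e^{-s/8}\le\sum_\alpha9e^{-x_\alpha/8}=\frac\delta{2n}.$$

Outside an event of this probability, every superlevel set $I$ of every $g^\alpha$ satisfies

$$|I|\le x_\alpha+4|I\cap P|.\tag{9}$$

*Summing over scales.* Assume (9), fix $g$ and $m$, and let $v_i=g(z_i)-m\le3$. The set $\{i:g^{\alpha_l}(z_i)>m+2\gamma_l\}$ contains $\{i:v_i>3\gamma_l\}$ and is contained in $\{i:v_i>\gamma_l\}$. Thus

$$\#\{i:v_i>3\gamma_l\}\le x_{\alpha_l}+4\,\#\{i\in P:v_i>\gamma_l\}.$$

Every $v\le3$ satisfies

$$v_+^2\le36\sum_l\gamma_l^2\mathbf 1\{v>3\gamma_l\},\qquad\sum_l\gamma_l^2\mathbf 1\{v>\gamma_l\}\le\tfrac43v_+^2.$$

For the first inequality, when $v>0$, choose $l$ with $3\gamma_l<v\le6\gamma_l$. Combining the last two displays gives

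$$M\widehat q'\ell\le192M\widehat q\ell+36\sum_l\gamma_l^2x_{\alpha_l}.$$

By Lemma 7, $\sum_l\gamma_l^2x_{\alpha_l}\le\frac83\log(18n/\delta)+40\Lambda\log(e+M/\Lambda)$. For $C_1$ large this is at most $M\tau/72$, which proves (8). ∎

### A.3 Proofs of Theorem 1 and Corollary 2

Assume (7). Let $\pi$ be any distribution with a density $U$ with respect to $q$, and write $Wg=\sum_iW_ig(Y_i)$. By the minimax theorem for bilinear functions on compact convex sets,

$$E:=\min_{W\in\mathcal W_B}\max_{f\in\mathcal F}|\pi f-Wf|=\max_{g\in\mathcal G}\min_{W\in\mathcal W_B}(\pi g-Wg).$$

The solution of (3) has error at most $E+2\zeta$, by the triangle inequality. To bound $E$, fix $g\in\mathcal G$ and let $m^*=\max_ig(Y_i)\in[-1,1]$. By (7), $q(g-m^*)_+^2\le\tau$.

*Part (a).* Let $W$ be concentrated on a maximizing candidate. For any nonnegative decomposition $U=U'+U''$, Cauchy–Schwarz gives

$$\pi g-Wg\le q[U(g-m^*)_+]\le2qU'+\sqrt{\tau\,q(U'')^2}.\tag{10}$$

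Taking the infimum gives $E\le2\omega(\tau)$.

*Part (b).* Put $G=qU^2\ge1$. For $m\in[-2,m^*)$, let $W(m)$ be proportional to $(g(Y_i)-m)_+$. The function

$$b(m)=M\|W(m)\|_2^2=\frac{\widehat q(g-m)_+^2}{[\widehat q(g-m)_+]^2}$$

is continuous. Also $b(-2)\le3<B$, because $1\le g+2\le3$.

Suppose $b(m)=B$ for some $m$. Then $W(m)$ is feasible and $W(m)g=m+\sqrt{B\,\widehat q(g-m)_+^2}$. By Cauchy–Schwarz, (7) and $B\ge384G$,

$$\pi g\le m+\sqrt{G\,q(g-m)_+^2}\le W(m)g+\sqrt{G\tau}.$$

Otherwise $b(m)<B$ throughout. For $m$ close to $m^*$, the feasible vector $W(m)$ is supported on maximizers of $g$. Then (10) with $U'=0$ gives the same bound. This proves Theorem 1.

For Corollary 2, by (2) it suffices that $\tau\le\epsilon^2/(16\Gamma)$. The function $x\mapsto\log(e+x)/x$ is decreasing. At $x=C\Gamma\epsilon^{-2}\log(e\Gamma/\epsilon)$ it is at most $O((\log C)/C)\,\epsilon^2/\Gamma$. Since $M/\Lambda$ is at least this $x$, the claim follows for $C$ large. ∎

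## B Proof of the Pool-Only Guarantee

We use three standard facts. Let $\mathcal H$ be a pointwise separable class of $[-1,1]$-valued functions containing $0$, and let $X=\sup_{h\in\mathcal H}|\widehat qh-qh|$.

- **(F1) Symmetrization and Dudley's bound** (van der Vaart & Wellner, 1996, Sections 2.2–2.3). If $S^2\ge\sup_h\widehat qh^2$, then $\mathbb EX\le CM^{-1/2}\,\mathbb E\int_0^S\sqrt{\log 2N(\mathcal H,L_2(\widehat q),x)}\,dx$.
- **(F2) Bousquet's inequality** (Boucheron et al., 2013, Theorem 12.5). If $\sup_hqh^2\le r$, then $X\le2\mathbb EX+C(\sqrt{rx/M}+x/M)$ with probability at least $1-e^{-x}$.
- **(F3) Covering bound** (van der Vaart & Wellner, 1996, Theorem 2.6.7). A $[-1,1]$-valued class of pseudo-dimension at most $v$, with $v\ge1$, has $L_2(Q)$ covering numbers at most $(C/x)^{Cv}$ for every $Q$ and $x\in(0,1]$.

*Proof of Theorem 3.* Let $r=k/M$ and $\omega_\theta=\omega_\theta(r)>0$. The analysis uses the deterministic thresholds and functions

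$$t_\theta=10\,\omega_\theta/r,\qquad h_\theta=\min\{U_\theta/t_\theta,1\}.$$

*Step 1: population bounds.* Choose a decomposition of $U_\theta$ with $qU'\le2\omega_\theta$ and $q(U'')^2\le4\omega_\theta^2/r$. Pointwise, $h_\theta^2\le2U'/t_\theta+2(U''/t_\theta)^2$ and $(U_\theta-t_\theta)_+\le U'+(U'')^2/(4t_\theta)$. Therefore

$$qh_\theta^2\le r/2,\qquad q(U_\theta-t_\theta)_+\le3\omega_\theta.\tag{11}$$

*Step 2: covering at a relative scale.* Let $S^2=\max\{r,\sup_\theta\widehat qh_\theta^2\}$. We claim that for $u\in(0,1]$ the class $\{h_\theta\}$ has a $4uS$-net in $L_2(\widehat q)$, with centers in the class, of size at most $\bar N(u)$, where

$$\int_0^1\sqrt{\log\bar N(u)}\,du\le C\sqrt{D_\Theta}.$$

This is immediate for a finite family.

For a Lipschitz family, note that the infimum defining $\omega$ is positively homogeneous in the function being decomposed. It is also monotone, since a decomposition can be scaled down pointwise. Hence $U_\theta/t_\theta=rA_\theta/(10\,\omega[A_\theta])$, where $\omega[A_\theta]$ is the same infimum for $A_\theta$.

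If $d_\Theta(\theta,\vartheta)\le\beta u/L_s$, then $A_\theta$ and $A_\vartheta$ agree within a factor $e^u$, and so do $\omega[A_\theta]$ and $\omega[A_\vartheta]$. Thus $h_\theta$ and $h_\vartheta$ agree within a factor $e^{2u}$, which gives $|h_\theta-h_\vartheta|\le2u(h_\theta+h_\vartheta)$. So $\bar N(u)=N_{\beta u/L_s}$ works.

For a linear family, $h_\theta(y)$ is, for each $y$, a fixed nondecreasing function of $\langle\theta,\xi(y)\rangle/\beta-\log(t_\theta Z_\theta)$. The latter functions lie in a vector space of dimension at most $d+1$, so $\{h_\theta\}$ has pseudo-dimension at most $d+1$. Apply (F3) at radius $u\sqrt r$ and use $r\ge d/M$.

*Step 3: concentration.* Let $\mathcal H$ consist of $0$ and all functions $h_\theta$, $h_\theta^2$ and $h_\theta f$ with $f\in\mathcal F$. It is pointwise separable, because $\mathcal F$ is countable and $h_\theta$ depends continuously on a parameter in a separable metric space.

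For each center $h_\vartheta$ from Step 2, cover $\mathcal F$ at radius $u$ under the probability measure proportional to $h_\vartheta^2\widehat q$. If that measure vanishes, one function suffices. This produces an $8uS$-net of $\mathcal H$ of size at most $4\bar N(u)N_{\mathcal F}(u)$.

Put $D=1+D_\Theta+D_{\mathcal F}$. By (11), $S^2\le r+X$, so (F1) and Jensen's inequality yield

$$\mathbb EX\le C\sqrt{D/M}\,\sqrt{r+\mathbb EX}.$$

It follows that $\mathbb EX\le C(\sqrt{rD/M}+D/M)$. Now apply (F2) with $x=\log(2n/\delta)$. For $C_0$ large, $X\le r/2$ with probability at least $1-\delta/n$.

*Step 4: the empirical threshold.* On this event, for every $\theta$,

$$\#\{i:U_\theta(Y_i)\ge t_\theta\}\le M\widehat qh_\theta^2\le k.$$

Hence $\widehat a/Z_\theta<t_\theta$. The numbers $\bar U_i=\bar A_i/Z_\theta$ therefore differ from $t_\theta h_\theta(Y_i)$ only where $A_\theta(Y_i)>\widehat a$. There are at most $k$ such indices, and each difference is at most $t_\theta$. For $f\in\mathcal F\cup\{1\}$, (11) now gives

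$$\Big|\frac1M\sum_i\bar U_if(Y_i)-\pi^\star_\theta f\Big|\le t_\theta r+t_\theta X+3\omega_\theta\le18\,\omega_\theta.$$

With $z=\frac1M\sum_i\bar U_i$, this says $|z-1|\le18\omega_\theta$ and $|z\,\widehat\pi_\theta f-\pi^\star_\theta f|\le18\omega_\theta$. Since $|\widehat\pi_\theta f|\le1$, we get $e_\theta\le36\omega_\theta$, including when $z=0$. If $\omega_\theta\le1/36$, then $|\widehat\psi_\theta-\psi_\theta|=\beta|\log z|\le36\beta\omega_\theta$. ∎

*Proof of Corollary 4.* For $u\le1$ we have $\log(1+\lambda/u)\le u^{-1}\log(1+\lambda)$. So (4) gives $D_\Theta\le4d\log(1+\lambda)$. Apply Theorem 3 twice with failure probability $\delta/2$. For the policy, use $\mathcal F$ and $k=\lceil C_0[4d\log(1+\lambda)+\log(4nK/\delta)]\rceil$. For the value, use the class $\{1\}$ and the same formula with $K=1$. For the stated $M$, the respective values of $\sqrt{\Gamma k/M}$ are at most $\epsilon_F/36$ and $\epsilon_\psi/(72\beta)\le1/36$. ∎

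## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 5

Set

$$J=\Big\lfloor\frac\Gamma{64\epsilon^2}\Big\rfloor\ge256,\qquad u=\Big\lfloor\min\Big\{\frac{\log_2K}4,\frac{\log N}{\log(eJ)}\Big\}\Big\rfloor\ge1,\qquad L=uJ.$$

*Targets.* Every prompt has responses $\{0\}\cup[L]$ and reference $\pi_0=\frac12\delta_0+\frac12\mathrm{Unif}[L]$. The preferences are the $u$-subsets $S\subseteq[L]$, of which there are at most $(eJ)^u\le N$. Define

$$\pi_S=\big(1-\tfrac92\epsilon\big)\delta_0+4\epsilon\,\mathrm{Unif}(S)+\tfrac\epsilon2\,\mathrm{Unif}[L].$$

This is the target of the finite score $\beta\log(\pi_S/\pi_0)$. Expanding the square gives $\sum_y\pi_S(y)^2/\pi_0(y)\le2+32\epsilon^2J\le\Gamma$.

*Criteria.* Draw $K$ functions with $f(0)=1/2$ and independent uniform signs on $[L]$. Fix $S$ and $y\in[L]\setminus S$. Among the functions equal to $1$ on $S$, let $n_\pm$ count those with $f(y)=\pm1$. Both counts are binomial with mean $\nu=K2^{-u-1}\ge K^{3/4}/2$.

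By Chernoff's bounds, $n_+\le3\nu/2$ and $n_-\ge\nu/2$ hold for all $(S,y)$, except with probability at most $2L^{u+1}e^{-\nu/12}$. This is less than one, because the assumption on $K$ makes $K$ large and gives $(u+1)\log L=O(\sqrt K\log K)$. Fix such a draw as $\mathcal F$.

Let $g_S$ be the average of the drawn functions that equal $1$ on $S$. Then $g_S=1$ on $S$ and $g_S\le1/2$ elsewhere, while

$$\pi_Sg_S\ge\tfrac12\big(1-\tfrac92\epsilon\big)+4\epsilon-\tfrac\epsilon2>\tfrac12+\epsilon.$$

If a pool misses $S$, every policy on it has error greater than $\epsilon$ on $g_S$, and hence on some $f\in\mathcal F$. Success therefore requires that each pool miss fewer than $u$ points of $[L]$.

*The first term.* Under any proposal, at least $L/2$ points of $[L]$ have mass at most $2/L$. Let $V$ count those that the first pool misses. If $M\le\frac L8\log J$, then

$$\mathbb EV\ge\tfrac L2e^{-4M/L}\ge\tfrac u2\sqrt J\ge8u.$$

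The indicators of being missed are pairwise negatively correlated, so $\mathrm{Var}\,V\le\mathbb EV$. Chebyshev's inequality gives $\mathbb P(V<u)\le4/\mathbb EV\le1/2$. Success thus requires $M>\frac18uJ\log J$. Since $J\asymp\Gamma/\epsilon^2$ and $\log J\asymp\log(\Gamma/\epsilon)$, this is the first term of (5).

*The second term.* Under any proposal, the $u$ lightest points of $[L]$ have total mass at most $1/J$. Each pool misses them with probability at least $e^{-2M/J}$. Independence across prompts forces $(1-e^{-2M/J})^n\ge1-\delta$, and so $M\ge\frac J2\log\frac n{2\delta}$. Averaging the two bounds proves (5). ∎

### C.2 Proof of Theorem 6

We use the Assouad, Pinsker, Bretagnolle–Huber and Fano inequalities (Tsybakov, 2009, Chapter 2) in the forms displayed below. All instances have $q_j=\pi_0(\cdot\mid x_j)$.

*Hiding the likelihoods.* Each construction specifies finitely many laws $P$ on a finite set of *types*, with positive rational probabilities. Scores and criteria depend only on the type. Let $T$ be a large common denominator, and let a response be a pair of a type and a tag in $[T]$. For each prompt and type $z$, independently choose a uniformly random set of $TP(z)$ tags. Let $\pi_0$ be uniform on the $T$ chosen pairs.

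Every observed likelihood is then $1/T$. Condition on the types and on no response being repeated within a pool. The tags are then distributed as independent uniform tags under the same conditioning. The probability of a repeat tends to zero as $T\to\infty$, both in this experiment and with independent tags.

For fixed $M$ and large $T$, we can therefore simulate the algorithm from the types alone, by attaching independent uniform tags. The simulation fails with probability at most $2\delta\le1/16$ under each law. It remains to prove lower bounds for algorithms that see only types.

Let $\epsilon$ denote $\epsilon_F$ or $\epsilon_\psi/\beta$, as appropriate. Choose a rational $\eta\in[224\epsilon,250\epsilon]$, and let $w=1/\lfloor\Gamma/2\rfloor$. Then $\eta,w\le1/2$ and $1/(w\eta^2)\ge c\Gamma/\epsilon^2$. In each construction, type $0$ has probability $1-w$ and weight $A(0)=1/(1-w)$, and the scores are $\beta\log A$. In the first and third constructions, only the law at the first prompt varies.

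*The preference term.* Suppose $v=\lfloor d\log(1+\lambda)\rfloor\ge1$. The remaining types are $(i,b)\in[v]\times\{\pm1\}$. For $\sigma,\theta\in\{\pm1\}^v$, set

$$P_\sigma(i,b)=\frac{w(1+\eta b\sigma_i)}{2v},\qquad A_\theta(i,b)=\frac{2+b\theta_i}w.$$

Then $Z_\theta=3+\eta\langle\sigma,\theta\rangle/v\in[5/2,7/2]$ and $P_\sigma A_\theta^2\le10/w$. Hence $\Gamma_2\le2/w\le\Gamma$.

Place distinct preferences at distance $\rho_0=\beta\log3/L_s$, so that the scores are $L_s$-Lipschitz. For $\rho\ge\rho_0$ we have $N_\rho=1$. For $\rho<\rho_0$, condition (4) follows from

$$v\log2\le\frac{d\log(1+\lambda)}{\log3}\le d\log\Big(1+\frac\lambda{\log3}\Big).$$

Take the single criterion $f=\mathbf 1\{\text{type }0\}$, for which $\pi^\star_\theta f=1/Z_\theta$. On success, $\widehat Z_\theta=1/\widehat\pi_\theta f$ or $\widehat Z_\theta=e^{\widehat\psi_\theta/\beta}$, as appropriate, is within $14\epsilon\le\eta/16$ of $Z_\theta$ for all $\theta$.

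A maximizer $\widehat\sigma$ of $\widehat Z_\theta$ then has $Z_\sigma-Z_{\widehat\sigma}\le\eta/8$, so it is within Hamming distance $v/16$ of $\sigma$. Allowing for failure, its expected Hamming error is at most $v/8$. Laws with neighboring $\sigma$ have KL divergence $\frac{w\eta}v\log\frac{1+\eta}{1-\eta}\le3w\eta^2/v$. Assouad's lemma and Pinsker's inequality give

$$\frac v8\ge\frac v2\Big(1-\sqrt{\frac{3Mw\eta^2}{2v}}\Big),\qquad\text{so}\qquad M\ge\frac{3v}{8w\eta^2}.$$

*The confidence term.* Use the same construction with $v=1$, the single preference $\theta=1$, and independent uniform signs $\sigma_j$ at the $n$ prompts. Success identifies every sign. By the Bretagnolle–Huber inequality, the Bayes error for one sign is $p\ge\frac14e^{-3Mw\eta^2}$.

The posterior factorizes over prompts, so all signs are identified with probability at most $(1-p)^n$. Hence $(1-p)^n\ge1-2\delta$, which implies $np\le4\delta$ and

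$$M\ge\frac{\log(n/(16\delta))}{3w\eta^2}\ge\frac{c\log(2n/\delta)}{w\eta^2}.$$

*The criteria term, for the policy only.* Suppose $K\ge3$, and use one preference. The remaining types are $b\in\{\pm1\}^K$, with $A(b)=2/w$ and $P_\ell(b)=w2^{-K}(1+\eta b_\ell)$ for $\ell\in[K]$. Then $Z=3$ and $\Gamma_2\le1/w\le\Gamma$.

Let $f_i(b)=b_i$ and $f_i(0)=0$. Under $P_\ell$, the target mean of $f_i$ is $\frac23\eta\mathbf 1\{i=\ell\}$, so success identifies $\ell$. Each $P_\ell$ has KL divergence at most $w\eta^2$ from the law with $\eta=0$. Fano's inequality gives

$$\frac{15}{16}\le\frac{Mw\eta^2+\log2}{\log K},\qquad\text{so}\qquad M\ge\frac{\log K}{4w\eta^2}.$$

If $v=0$ or $K\le2$, the corresponding term is dominated by the confidence term. Averaging the applicable bounds gives $M\ge cM_F$ for the policy and $M\ge cM_\psi$ for the value. ∎
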